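\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Optimal rotation of a rigid body against inertial measurement biases under a bound on the angular velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The additive bias of an inertial sensor is fixed in the body, so rotating the sensor reduces the navigation error that the bias causes.
We determine how much can be gained in the long run, over all known and prescribed attitude histories with root mean square (RMS) angular speed at most $c$.
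For a constant accelerometer bias $b$ of unknown direction, the least worst-case RMS velocity error is exactly $\sqrt3\,\|b\|/c$.
On average over the direction of the bias, the optimal motion is essentially unique: it is a uniform rotation about two perpendicular axes, with rates in the ratio $\sqrt{2+\sqrt3}$.
For an isotropic random bias whose spectrum fills the band $(-\omega_0,\omega_0)$, linear growth of the error variance can be removed if and only if $c\geq\sqrt5\,\omega_0$.
We then consider isotropic Gauss--Markov biases.
For a first order constant gain observer, we find the exact speed at which steady spin stops being optimal.
For the position aided Riccati observer with isotropic weights, we find the least mean square position error up to $O(c^{-3})$.
The same two-axis motion attains it to this order, even with constant gains and no bias estimate.
\end{abstract}

\section{Introduction}
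Inertial navigation integrates the readings of sensors that are attached to a moving body.
A bias $b$ in these readings reaches the ground frame through the attitude $R$ of the body, and produces the error
\begin{align*}
    \xi(t)=\int_0^t R(s)\,b\,ds .
\end{align*}
For an accelerometer this is the velocity error.
For a gyroscope it is the attitude error, to first order in $b$.
The error can be reduced either by estimating $b$ or by choosing $R$.

The first approach leads to observer design.
The authors in \cite{WangT2020} estimate both biases with a hybrid observer.
The authors in \cite{ShanbC2024} obtain global exponential convergence without jumps, using either constant gains or a Riccati equation.
Both of their results assume that the angular velocity is bounded.
This assumption keeps the bias visible in the measurements, since a fast rotation can average it out.
We ask how visible the bias must remain under a given bound, or equivalently, how small a rotation can make the error.

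The second approach is known as rotation modulation, or carouseling, and goes back at least to \cite{Gelle1968}.
Spin about one axis leaves the axial component of the bias untouched, so multi-axis schemes are used, such as the sequence of half turns in \cite{YuanLH2012}.
The authors in \cite{ColliKT2015} compute the effect of a given rotation on random sensor errors, and the authors in \cite{WuZWHH2012} study its effect on observability.
The same averaging problem occurs in quantum control.
The authors in \cite{ViolaK2003} cancel a constant disturbance with Eulerian cycles of bounded speed, and the authors in \cite{FanchN2007} use two simultaneous rotations with commensurate rates.
The authors in \cite{GordoKL2008} derive an Euler--Lagrange equation for single-axis control under an energy constraint.

These works construct or analyse particular motions, or give necessary conditions for optimality.
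To our knowledge, the optimum over all motions on $\SO$ has not been determined.
We determine it for a constant bias, together with the motions that attain it (Theorem \ref{th_const}), and we find the exact speed needed to suppress a band-limited bias (Theorem \ref{th_band}).
We then treat Gauss--Markov biases in the two observer structures of \cite{ShanbC2024}.
For a first order constant gain observer, we obtain the exact optimum at low speed and its leading term at high speed (Theorem \ref{th_gain}).
For the Riccati observer, we obtain the leading term at high speed (Theorem \ref{th_ricc}).

Bounding a time average by adding the derivative of an auxiliary function is a standard method, see \cite{TobasGD2018}.
Here the usual integration by parts gives only half of the optimal mean square error.
The sharp value comes from a cubic auxiliary function in quaternion coordinates.

\section{Preliminaries}
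We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $v_\times$ for the matrix of $w\mapsto v\times w$, and $e_1,e_2,e_3$ for the standard basis of $\R^3$.
The Fourier transform is $\hat h(\omega)=\int h(t)e^{-i\omega t}dt$.

As in \cite{ShanbC2024}, consider the system
\begin{align}\label{sys}
    \dot R=R\Omega_\times,\qquad \dot p=v,\qquad \dot v=g+Ra,
\end{align}
where $R$ is known and the accelerometer reads $a_m=a+b$.
The body may be a vehicle, or a sensor package on a gimbal.
Scale factor and lever arm errors are not modelled.

\begin{assum}\label{as}
The motion $R:[0,\infty)\to\SO$ is prescribed in advance, is locally absolutely continuous, and satisfies $\limsup_{T\to\infty}\frac1T\int_0^T\|\Omega\|^2dt\leq c^2$ for a given $c>0$.
\end{assum}

Denote the set of these motions by $\M(c)$.
No periodicity is assumed.
All the motions that we construct satisfy $\|\Omega(t)\|\leq c$, so our theorems also hold under this pointwise bound.

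\paragraph{Quaternions.}
Let $q(t)\in\R^4$ be a continuous unit quaternion representing $R(t)$.
We use the standard formulas
\begin{align}\label{quat}
    \|\dot q\|=\|\Omega\|/2,\qquad \tr\big(R(t)^TR(s)\big)=4\big(q(t)^Tq(s)\big)^2-1 .
\end{align}
The entries of $R$ are traceless quadratic forms in $q$.
By \eqref{quat}, they define a linear isomorphism $\Lambda$ from the traceless symmetric $4\times4$ matrices onto $\R^{3\times3}$ such that
\begin{align}\label{lambda}
    R=\Lambda\big(qq^T-\tfrac14I_4\big),\qquad \|\Lambda(S)\|=2\|S\| .
\end{align}
An orthogonal transformation of $\R^4$ acts on attitudes either as $R\mapsto O_1RO_2$ or as $R\mapsto O_1R^TO_2$, with $O_1,O_2\in\SO$.

\paragraph{Averages.}
Set $q(t)=q(0)$ for $t<0$.
Given a sequence $T_n\to\infty$, write $\Av f=\lim_n T_n^{-1}\int_0^{T_n}f\,dt$, passing to a subsequence when necessary.
To bound a lower limit, we start from a sequence that realises it.
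On bounded functions $\Av$ is invariant under time shifts, and the derivative of a bounded function has average zero.

Assumption \ref{as} makes the finite time autocorrelations of $R$ and $q$ equicontinuous on bounded intervals.
By the Arzel\`a--Ascoli and Bochner theorems, there are even positive measures $\mu$ and $\nu$, of masses $3$ and $1$, such that along a subsequence
\begin{align*}
    \Av\tr\big(R(t)^TR(t+\tau)\big)=\int e^{i\omega\tau}d\mu(\omega),\qquad
    \Av q(t)^Tq(t+\tau)=\int e^{i\omega\tau}d\nu(\omega).
\end{align*}
These are the spectral measures of \cite{Wiene1930}.
For integrable $h$, dominated convergence gives $\Av\|h*R\|^2=\int|\hat h|^2d\mu$, and likewise for $q$ and $\nu$.
Since $2\int(1-\cos\omega\tau)\,d\nu=\Av\|q(t+\tau)-q(t)\|^2\leq c^2\tau^2/4$, Fatou's lemma gives
\begin{align}\label{moment}
    \int\omega^2d\nu\leq c^2/4 .
\end{align}

\section{Proposed rotations}
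By a \emph{precession} we mean a motion of the form
\begin{align*}
    R(t)=O_1\exp(\alpha t\,e_{3\times})\exp(\beta t\,e_{1\times})\,O_2,\qquad O_1,O_2\in\SO,\quad \alpha,\beta>0,\quad\alpha\neq\beta .
\end{align*}
It is produced by turning two perpendicular gimbal axes at constant rates.
It satisfies $\|\Omega\|^2=\alpha^2+\beta^2$ and
\begin{align*}
    \tr\big(R(t)^TR(t+\tau)\big)=\cos\alpha\tau+\cos\beta\tau+\cos\alpha\tau\cos\beta\tau .
\end{align*}
Hence, for every even function $f$,
\begin{align}\label{spec}
    \int f\,d\mu=f(\alpha)+f(\beta)+\tfrac12f(\alpha+\beta)+\tfrac12f(\alpha-\beta).
\end{align}
The trace above does not depend on $t$, so the Fourier coefficients of $R$ are mutually orthogonal.
The primitive $U$ of $R$ with zero mean therefore has constant norm, and
\begin{align*}
    \|U(t)\|^2=\int\frac{d\mu}{\omega^2}=(\alpha^2+\beta^2)\left(\frac1{\alpha^2\beta^2}+\frac1{(\alpha^2-\beta^2)^2}\right).
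\end{align*}

We call the precession \emph{tuned} if
\begin{align*}
    \{\alpha^2,\beta^2\}=\left\{\frac{c^2}2\Big(1+\frac1{\sqrt3}\Big),\ \frac{c^2}2\Big(1-\frac1{\sqrt3}\Big)\right\}.
\end{align*}
Then the rates are in the ratio $\sqrt{2+\sqrt3}$, $\|\Omega\|=c$, and $\|U\|^2=9/c^2$.
The four frequencies $\pm(\alpha\pm\beta)/2$ of $q$ are proportional to the zeros $\pm\sqrt{3\pm\sqrt6}$ of the fourth Hermite polynomial.
This reflects the fact that optimising among precessions is a case of the equilibrium problem in \cite{Calog1977}.
Our task is to compare with all other motions.

\subsection{Constant Bias}
For a constant bias the error is $\xi=Ub$, where $\dot U=R$.
We allow any initial value $U(0)$.
If $b$ is random with $\E bb^T=\sigma^2I_3$, then $\E\|\xi\|^2=\sigma^2\|U\|^2$.
Define $S=\Lambda^{-1}(U)$ and $\ell=3/c^2$, so that
\begin{align*}
    \dot S=qq^T-\tfrac14I_4,\qquad \|U\|^2=4\tr S^2 .
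\end{align*}

\begin{lemma}\label{lem_id}
Along every motion, almost everywhere,
\begin{align}\label{identity}
    \|U\|^2+\ell^2\|\Omega\|^2-6\ell=4\|2Sq+\ell\dot q\|^2-\frac{d}{dt}\Big(\frac{16}3\tr S^3+8\ell\,q^TSq\Big).
\end{align}
\end{lemma}
\begin{proof}
Differentiation gives
\begin{align*}
    \frac d{dt}\tr S^3=3\|Sq\|^2-\frac34\tr S^2,\qquad \frac d{dt}\,q^TSq=\frac34+2\dot q^TSq .
\end{align*}
Substitute these into $4\|2Sq+\ell\dot q\|^2=16\|Sq\|^2+16\ell\,\dot q^TSq+\ell^2\|\Omega\|^2$.
\end{proof}

\begin{lemma}\label{lem_rigid}
Suppose that $S$ is symmetric and that, on an interval,
\begin{align}\label{extremal}
    \ell\dot q=-2Sq,\qquad \dot S=qq^T-\tfrac14I_4,\qquad \|q\|=1 .
\end{align}
Then $q$ represents a tuned precession.
\end{lemma}
\begin{proof}
A tuned precession, with its zero mean primitive, solves \eqref{extremal}.
Indeed, the left side of \eqref{identity} is then zero.
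The trigonometric polynomial $2Sq+\ell\dot q$ therefore has zero mean square, and so it vanishes.

For an arbitrary solution, put $m_j=q^TS^jq$.
Then $\dot m_0=-4m_1/\ell$ and
\begin{align*}
    \dot m_j=-\frac4\ell m_{j+1}+\sum_{i=0}^{j-1}m_im_{j-1-i}-\frac j4m_{j-1},\qquad j\geq1 .
\end{align*}
Since $m_0\equiv1$, induction shows that each $m_j$ is a constant determined by $\ell$.
With $\theta=\ell/16$, the odd moments vanish and
\begin{align*}
    m_2=3\theta,\qquad m_4=15\theta^2,\qquad m_6=81\theta^3 .
\end{align*}
The Gram determinant of $q,Sq,S^2q,S^3q$ is $(m_4-m_2^2)(m_2m_6-m_4^2)=108\theta^6$, so these vectors form a basis of $\R^4$.
In this basis, the inner product and the bilinear form of $S$ have the entries $m_{i+j}$ and $m_{i+j+1}$.
Hence the initial values of any two solutions are related by $(q,S)\mapsto(Oq,OSO^T)$, for an orthogonal matrix $O$.
This map preserves \eqref{extremal}, so by uniqueness the relation holds on the whole interval.

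Thus $R=O_1R_*O_2$ or $R=O_1R_*^TO_2$, where $R_*$ is a tuned precession.
Both are tuned precessions, the second with the two rates exchanged.
\end{proof}

\begin{theorem}\label{th_const}
Let $\dot U=R$, with $U(0)$ given.
\begin{enumerate}
\item[(a)] Every $R\in\M(c)$ satisfies
\begin{align}\label{main}
    \liminf_{T\to\infty}\frac1T\int_0^T\|U\|^2dt\geq\frac9{c^2}.
\end{align}
A finite initial manoeuvre followed by a tuned precession attains this bound.
\item[(b)] Suppose that $R\in\M(c)$ and that the average in \eqref{main} converges to $9/c^2$.
Then, for all $L,\delta>0$ and all $t$ outside a set of density zero, the restriction of $R$ to $[t,t+L]$ is uniformly within $\delta$ of a tuned precession.
\item[(c)] The optimal error for the worst direction of the bias is
\begin{align*}
    \min_{R\in\M(c)}\ \sup_{\|b\|=1}\ \limsup_{T\to\infty}\frac1T\int_0^T\|Ub\|^2dt=\frac3{c^2}.
\end{align*}
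\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $T_n\to\infty$ be any sequence with $\int_0^{T_n}\|U\|^2dt=O(T_n)$.
If there is none, \eqref{main} is trivial.
There are times $T_n'\in[T_n-\sqrt{T_n},T_n]$ with $\|U(T_n')\|^2=O(\sqrt{T_n})$.
Integrate \eqref{identity} over $[0,T_n']$.
The boundary term is $O(T_n^{3/4})$ and $6\ell-\ell^2c^2=9/c^2$, so
\begin{align}\label{defect}
    \int_0^{T_n}\|U\|^2dt\geq\frac{9T_n}{c^2}+4\int_0^{T_n'}\|2Sq+\ell\dot q\|^2dt-o(T_n).
\end{align}
This proves \eqref{main}.

For attainment, we show that $(R,U)$ can be steered between any two values with $\|\Omega\|\leq c$.
The $24$ rotations of the cube span $\R^{3\times3}$ and sum to zero, so every matrix is a nonnegative combination of them.
Move to the required attitude along a path that visits all $24$, and pause at each of them for the time needed to obtain the required $U$.
The duration is bounded when the required change in $U$ is bounded.
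We can thus enter a tuned precession with $U$ equal to its zero mean primitive, after which $\|U\|^2\equiv9/c^2$.

(b) Taking $T_n$ equal to twice the horizon in \eqref{defect} shows that $\int_0^T\|2Sq+\ell\dot q\|^2dt=o(T)$.
Suppose that the set of exceptional times has positive upper density.
By Markov's inequality, it contains a sequence $t_j$ such that $S(t_j)$ is bounded and $\int_{t_j}^{t_j+L}\|2Sq+\ell\dot q\|^2dt\to0$.
On these intervals $S$ is uniformly bounded and Lipschitz, and $\dot q$ is bounded in $L^2$.
Hence a subsequence of the translates $(q,S)(t_j+\cdot)$ converges uniformly on $[0,L]$.
Passing to the limit in the integrated equations gives a solution of \eqref{extremal}.
By Lemma \ref{lem_rigid} it is a tuned precession, which contradicts the choice of $t_j$.

(c) The lower bound follows from (a), since $\|U\|^2=\sum_i\|Ue_i\|^2$.
For the upper bound, let $R_*$ be a tuned precession with zero mean primitive $U_*$, and let $\Gamma$ be the mean of $U_*^TU_*$.
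Let $O_n$ run cyclically through the rotations of the cube.
For $n=1,2,\ldots$, follow $(R_*O_n,U_*O_n)$ for a time $n$, and join these pieces by the manoeuvres in (a).
The manoeuvres have bounded duration, so the mean of $U^TU$ is
\begin{align*}
    \frac1{24}\sum_{n=1}^{24}O_n^T\Gamma O_n=\frac{\tr\Gamma}3I_3=\frac3{c^2}I_3 .
\end{align*}
This completes the proof.
\end{proof}

Since $\|U\|$ is constant along the tuned precession, this motion also minimises the peak value $\limsup_{t\to\infty}\|U(t)\|$.

\subsection{Band-Limited Bias}
A slowly varying bias generally makes the variance of the error grow linearly in time.
The next theorem gives the speed needed to prevent this.

\begin{theorem}\label{th_band}
Let $b(t)$ be a zero mean stationary process with spectral density $\Phi(\omega)I_3$, where $\Phi$ is continuous, positive on $(-\omega_0,\omega_0)$, and zero elsewhere.
There is a motion $R\in\M(c)$ with
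\begin{align}\label{nodiff}
    \E\Big\|\int_0^TR(t)b(t)\,dt\Big\|^2=o(T)
\end{align}
if and only if $c\geq\sqrt5\,\omega_0$.
In that case, the precession with rates $2\omega_0$ and $\omega_0$ is such a motion.
\end{theorem}
\begin{proof}
The left side of \eqref{nodiff}, divided by $T$, is the integral of $\Phi$ against the measure
\begin{align*}
    \frac1{2\pi T}\Big\|\int_0^TR(t)e^{-i\omega t}dt\Big\|^2d\omega .
\end{align*}
Along $T_n$, the Fourier transforms of these measures converge to that of $\mu$, so the measures converge weakly to $\mu$.
For the stated precession, $\int\Phi\,d\mu=0$ by \eqref{spec}.
This proves sufficiency.

Conversely, \eqref{nodiff} implies that $\mu$ has no mass in $(-\omega_0,\omega_0)$.
We claim that
\begin{align}\label{quarter}
    \nu(\mathcal I)\leq\tfrac14\quad\text{for every open interval $\mathcal I$ of length $\omega_0$.}
\end{align}
Choose a smooth $\hat h:\R\to[0,1]$ with compact support in $\mathcal I$.
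Put $f=h*q$ and $D=qq^T-\frac14I_4$.
The Fourier transform of the bounded function $ff^*$ is supported in a compact subset of $(-\omega_0,\omega_0)$.
Hence $ff^*=\chi*(ff^*)$ for an even Schwartz function $\chi$ with $\hat\chi$ supported in $(-\omega_0,\omega_0)$.
By \eqref{lambda}, $\Av\|\chi*D\|^2=\frac14\int|\hat\chi|^2d\mu=0$.
Therefore
\begin{align*}
    \Av f^*Df=\Av\tr\big((\chi*D)ff^*\big)=0,
\end{align*}
that is, $\Av|q^Tf|^2=\frac14\Av\|f\|^2$.
It follows that
\begin{align*}
    \Big(\int\hat h\,d\nu\Big)^2=|\Av q^Tf|^2\leq\frac14\Av\|f\|^2=\frac14\int\hat h^2d\nu\leq\frac14\int\hat h\,d\nu .
\end{align*}
Letting $\hat h$ increase to the indicator function of $\mathcal I$ proves \eqref{quarter}.

Let $F:(0,1)\to\R$ be the quantile function of $\nu$.
If $F$ is continuous at $u<3/4$, then $F(u+1/4)-F(u)\geq\omega_0$.
Otherwise, for small $\epsilon>0$, the interval $[F(u-\epsilon),F(u+1/4)]$ would be shorter than $\omega_0$ and have mass greater than $1/4$.
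Four real numbers with successive gaps of at least $\omega_0$ have sum of squares at least $5\omega_0^2$.
By \eqref{moment},
\begin{align*}
    \frac{c^2}4\geq\int\omega^2d\nu=\int_0^{1/4}\sum_{j=0}^3F(u+j/4)^2\,du\geq\frac54\omega_0^2 ,
\end{align*}
as required.
\end{proof}

In particular, consider a motion in $\M(c)$ with period $T_0$ that cancels every constant bias over each period.
It has no spectrum in $(-2\pi/T_0,2\pi/T_0)$, so $cT_0\geq2\pi\sqrt5$.
The precession with rates in the ratio $2:1$ attains this bound.
This periodic case is related to the question of short spherical design curves, studied in \cite{EhlerG2023}.

\subsection{Constant Gain Observer}
Let $b(t)$ now be a zero mean Gauss--Markov process with
\begin{align}\label{GM}
    \E\,b(t)b(s)^T=\sigma^2e^{-\lambda|t-s|}I_3,\qquad \sigma>0,\quad\lambda\geq0 .
\end{align}
Consider the error system
\begin{align}\label{first}
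    \dot\xi=-k\xi+Rb,\qquad \xi(0)=0,\qquad k>0 .
\end{align}
It describes a velocity aided observer with gain $k$ and no bias estimate.
It also describes the ambient space attitude observer of \cite{ShanbC2024} with the bias estimate held at zero.
With a gyroscope bias $b$, the error of that observer obeys $\dot E_R=-kE_R-Rb_\times$, so $\E\|E_R\|^2=2\E\|\xi\|^2$ when $E_R(0)=0$.
No linearisation is involved.

We need a damped version of \eqref{main}.

\begin{lemma}\label{lem_damped}
For every $R\in\M(c)$ and $\gamma>0$,
\begin{align*}
    \int\frac{d\mu(\omega)}{\omega^2+\gamma^2}\geq\frac9{c^2+24\gamma^2}.
\end{align*}
\end{lemma}
\begin{proof}
Rescale time so that $\gamma=1$, and denote the integral by $J$.
Define
\begin{align*}
    \rho(t)=\int_0^\infty e^{-s}q(t-s)q(t-s)^Tds .
\end{align*}
Then $\rho\geq0$, $\tr\rho=1$ and $\dot\rho=qq^T-\rho$.
By \eqref{lambda}, $J=4\Av\|\rho-\frac14I_4\|^2=4\Av\tr\rho^2-1$.
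Averaging the derivatives of $\tr\rho^j$ gives
\begin{align}\label{trace}
    \Av q^Tf(\rho)q=\Av\tr\big(\rho f(\rho)\big)
\end{align}
for polynomials $f$, and hence for all continuous $f$ on $[0,1]$.

Let $G=(\rho+\frac14I_4)^{-1}$ and $\varphi=q^TGq$.
Since $x\leq(x+\frac14)^2$, we have $G\rho G\leq I_4$.
Also $G-2I_4=-2G(\rho-\frac14I_4)$, so \eqref{trace} gives
\begin{align*}
    \Av\|(G-2I_4)q\|^2=4\Av\tr\big(G\rho G(\rho-\tfrac14I_4)^2\big)\leq J .
\end{align*}
Differentiating $\varphi$ and using $\dot q^Tq=0$, we get
\begin{align*}
    \dot\varphi=2\dot q^T(G-2I_4)q-\varphi^2+q^TG\rho Gq .
\end{align*}
The function $\varphi$ is bounded, so the Cauchy--Schwarz inequality yields $\Av\varphi^2\leq1+c\sqrt J$.

On the other hand, $\varphi\geq(q^T\rho q+\frac14)^{-1}$, and $\Av q^T\rho q=(1+J)/4$ by \eqref{trace}.
Jensen's inequality gives
\begin{align*}
    \Av\varphi^2\geq\frac{16}{(2+J)^2}\geq4-4J .
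\end{align*}
Hence $3-4J\leq c\sqrt J$.
If $J\leq3/4$, squaring gives $9\leq(c^2+24)J$.
If $J>3/4$, this inequality is immediate.
\end{proof}

\begin{theorem}\label{th_gain}
For the system \eqref{GM}--\eqref{first}, put $\gamma=k+\lambda$ and $\mathcal J(R)=\liminf_{T\to\infty}\frac1T\int_0^T\E\|\xi\|^2dt$.
\begin{enumerate}
\item[(a)] For every $R\in\M(c)$ and every tuned precession $R_*$,
\begin{align*}
    \mathcal J(R)\geq\frac{\sigma^2\gamma}k\cdot\frac9{c^2+24\gamma^2},\qquad
    \mathcal J(R_*)\leq\frac{\sigma^2\gamma}k\cdot\frac9{c^2}.
\end{align*}
\item[(b)] Steady spin at rate $c$ about a fixed axis minimises $\mathcal J$ over $\M(c)$ if and only if $c\leq\gamma/\sqrt2$.
\end{enumerate}
\end{theorem}
\begin{proof}
From \eqref{GM} and \eqref{first},
\begin{align*}
    \frac d{dt}\E\|\xi\|^2=-2k\,\E\|\xi\|^2+2\sigma^2\int_0^te^{-\gamma\tau}\tr\big(R(t)^TR(t-\tau)\big)d\tau .
\end{align*}
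Hence $\Av\E\|\xi\|^2=(\sigma^2\gamma/k)\int(\omega^2+\gamma^2)^{-1}d\mu$.
Part (a) follows from Lemma \ref{lem_damped} and from $\int\omega^{-2}d\mu=9/c^2$ for $R_*$.

For (b), take $\gamma=1$ and let $J$ be as in the proof of Lemma \ref{lem_damped}.
By \eqref{quat} and Jensen's inequality,
\begin{align}\label{jensen}
    \frac{1+J}4=\int_0^\infty e^{-\tau}\Av\Big[\big(q(t)^Tq(t+\tau)\big)^2\Big]d\tau
    \geq\int_0^\infty e^{-\tau}\hat\nu(\tau)^2d\tau=:\mathcal E(\nu).
\end{align}
Equality holds if $q(t)^Tq(t+\tau)$ does not depend on $t$.
This is the case for steady spin, whose measure is $\nu_0=\frac12(\delta_{c/2}+\delta_{-c/2})$.
Put $s=c^2/4$.
Expanding the nonnegative quadratic form $\mathcal E$ gives
\begin{align}\label{expand}
    \mathcal E(\nu)-\mathcal E(\nu_0)=2\int\psi(\omega^2)\,d(\nu-\nu_0)+\mathcal E(\nu-\nu_0),\qquad
    \psi(u)=\frac{1+s+u}{(1+s+u)^2-4su}.
\end{align}
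The tangent line $L$ to $\psi$ at $u=s$ has slope $-(1+4s)^{-2}$, and
\begin{align*}
    \psi(u)-L(u)=\frac{(u-s)^2\,\big(u+(1+s)(1-8s)\big)}{(1+4s)^2\,\big((1+s+u)^2-4su\big)} .
\end{align*}

If $s\leq1/8$, then $\psi\geq L$ on $[0,\infty)$.
Since $L$ is decreasing, \eqref{moment} gives $\int\psi(\omega^2)d\nu\geq L(s)=\psi(s)$.
By \eqref{jensen} and \eqref{expand}, steady spin is optimal.

If $s>1/8$, then $\psi(0)<L(0)$.
Consider the coning motion
\begin{align*}
    q(t)=\big(\sqrt\epsilon,\ \sqrt{1-\epsilon}\cos\omega_\epsilon t,\ \sqrt{1-\epsilon}\sin\omega_\epsilon t,\ 0\big),\qquad\omega_\epsilon^2=\frac s{1-\epsilon}.
\end{align*}
It has $\|\Omega\|=c$, gives equality in \eqref{moment} and \eqref{jensen}, and satisfies $|\hat\nu(\tau)-\hat\nu_0(\tau)|=O(\epsilon(1+\tau))$.
The right side of \eqref{expand} is therefore $2\epsilon(\psi(0)-L(0))+O(\epsilon^2)$, which is negative for small $\epsilon>0$.
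\end{proof}

An observer that estimates the bias might prefer a different motion, for example one that pauses to calibrate.
We next show that, for position aiding at high speed, this gains nothing to leading order.

\subsection{Variable Gain Observer}
Consider the continuous Riccati equation
\begin{align}\label{CRE}
    \dot P=AP+PA^T-r^{-1}PC^TCP+V,\qquad P(0)>0,
\end{align}
where
\begin{align*}
    A(t)=\begin{bmatrix}0&I_3&0\\0&0&-R(t)\\0&0&-\lambda I_3\end{bmatrix},\qquad
    C=\begin{bmatrix}I_3&0&0\end{bmatrix},\qquad
    V=\diag(w_1I_3,w_2I_3,w_3I_3),
\end{align*}
and $r,w_1,w_2,w_3,\lambda>0$.
This is the Riccati equation of \cite{ShanbC2024}, with isotropic weights and with the term $-\lambda I_3$ added for a Gauss--Markov bias.
Its solution is the covariance of the Kalman filter for $(p,v,b)$, with process noise of intensity $V$ and position noise of intensity $rI_3$.
Thus the trace of $P_p=CPC^T$ is the least mean square position error of any causal estimator in this model.

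Define
\begin{align*}
    k_4=\sqrt{w_2/r},\qquad k_3=\sqrt{2k_4+w_1/r},\qquad N=\frac{w_3}{2k_3k_4}.
\end{align*}
In the absence of a bias, the stationary Kalman filter for $(p,v)$ is
\begin{align}\label{fixed}
    \dot{\bar p}=\bar v+k_3(p_m-\bar p),\qquad \dot{\bar v}=g+Ra_m+k_4(p_m-\bar p),
\end{align}
where $p_m$ is the measured position.
Its covariance is $P^0=r\left[\begin{smallmatrix}k_3&k_4\\k_4&k_3k_4\end{smallmatrix}\right]\otimes I_3$.

Let $h$ be the impulse response of $1/(s^2+k_3s+k_4)$.
Then
\begin{align*}
    |\hat h(u)|^{-2}=u^4+\frac{w_1}ru^2+k_4^2,\qquad\int_0^\infty h^2dt=\frac1{2k_3k_4},\qquad\int_0^\infty\dot h^2dt=\frac1{2k_3}.
\end{align*}
Hence $\kappa(u)=k_3k_4|\hat h(u)|^2/\pi$ is an even probability density with variance $k_4$.
For $\gamma>0$, put
\begin{align*}
    K_\gamma(\omega)=\int\frac{\kappa(u)\,du}{(\omega-u)^2+\gamma^2}.
\end{align*}

\begin{lemma}\label{lem_kalman}
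For every $R\in\M(c)$ and every $\gamma\geq\lambda$,
\begin{align*}
    \frac N{1+w_3/(w_2\gamma^2)}\int K_\gamma\,d\mu\ \leq\ \Av\tr P_p-3rk_3\ \leq\ N\int K_\lambda\,d\mu .
\end{align*}
In the presence of the bias, the observer \eqref{fixed} has average mean square position error $3rk_3+N\int K_\lambda\,d\mu$.
\end{lemma}
\begin{proof}
We first check that $P(0)$ does not matter.
The observer \eqref{fixed}, with bias estimate zero, has exponentially stable error dynamics, so $P$ is bounded by optimality.
The matrix $X=P^{-1}$ is bounded as well, since $\dot X=-XA-A^TX-XVX+r^{-1}C^TC$ with $V>0$ and $A$ bounded.
The Lyapunov function $x^TP^{-1}x$ then shows that $A_P=A-r^{-1}PC^TC$ is exponentially stable.
The difference $\Delta=P-P'$ of two solutions obeys $\dot\Delta=A_P\Delta+\Delta A_{P'}^T$, and so tends to zero.
We may therefore take $P(0)=\diag(P^0,\frac{w_3}{2\lambda}I_3)$, which makes $b$ stationary with spectral density $w_3(\omega^2+\lambda^2)^{-1}I_3$.

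We separate the bias as in \cite{Fried1969}.
Let $\xi(t)=\int_0^th(t-s)R(s)b(s)\,ds$.
By linearity, the position error of \eqref{fixed} is $e^0-\xi$, and its residual is $p_m-\bar p=n^0-\xi$.
Here $e^0$ and $n^0$ are the error and the innovation in the absence of a bias, and they are jointly independent of $b$.
The process $n^0$ is white with intensity $rI_3$, and $e^0(t)$ is independent of its past.
The residual carries the same information as the measurements.
Hence
\begin{align}\label{split}
    P_p(t)=rk_3I_3+\Cov\big(\xi(t)\mid n^0-\xi\text{ on }[0,t]\big).
\end{align}
The averaged autocorrelation of $Rb$ is the product of those of $R$ and of one component of $b$.
Its spectrum is therefore their convolution, and $\Av\E\|\xi\|^2=N\int K_\lambda\,d\mu$.
This proves the upper bound and the last statement.

For the lower bound, write $b=b'+b''$, where $b'$ and $b''$ are independent stationary Gaussian processes and $b'$ has spectral density $w_3(\omega^2+\gamma^2)^{-1}I_3$.
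This is possible because $\gamma\geq\lambda$.
Revealing $b''$ can only decrease the covariance in \eqref{split}, and it replaces $\xi$ by the response $\xi'$ to $b'$.

On $[0,t]$ we have $\xi'=\mathcal A\eta$, where $\eta$ is a unit white noise and $\mathcal A$ is a linear operator on $L^2$.
Multiplication by $R$ is an isometry and $|\hat h|\leq1/k_4$, so
\begin{align*}
    r^{-1}\mathcal A^*\mathcal A\leq\frac{w_3}{rk_4^2\gamma^2}\,I=\frac{w_3}{w_2\gamma^2}\,I.
\end{align*}
The conditional covariance operator of $\eta$ given $n^0-\xi'$ is $(I+r^{-1}\mathcal A^*\mathcal A)^{-1}$.
Since $\xi'(t)$ is linear in $\eta$, its conditional covariance is at least $(1+w_3/(w_2\gamma^2))^{-1}$ times its unconditional covariance.
Finally, $\Av\E\|\xi'\|^2=N\int K_\gamma\,d\mu$.
\end{proof}

\begin{theorem}\label{th_ricc}
Fix $r,w_1,w_2,w_3,\lambda>0$, and let $P$ solve \eqref{CRE}.
As $c\to\infty$,
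\begin{align}\label{riccati}
    \inf_{R\in\M(c)}\ \liminf_{T\to\infty}\frac1T\int_0^T\tr P_p\,dt=3rk_3+\frac{9w_3}{2k_3k_4\,c^2}+O(c^{-3}).
\end{align}
A tuned precession with the constant gain observer \eqref{fixed} attains this value up to $O(c^{-3})$.
\end{theorem}
\begin{proof}
Jensen's inequality gives $K_\gamma(\omega)\geq(\omega^2+k_4+\gamma^2)^{-1}$.
By Lemmas \ref{lem_damped} and \ref{lem_kalman}, every $R\in\M(c)$ satisfies
\begin{align*}
    \Av\tr P_p-3rk_3\geq\frac N{1+w_3/(w_2\gamma^2)}\cdot\frac9{c^2+24(k_4+\gamma^2)}\qquad\text{for all }\gamma\geq\lambda .
\end{align*}
With $\gamma=\sqrt c$, the right side is $9N/c^2+O(c^{-3})$.

For the upper bound, split the integral defining $K_\lambda(\omega)$ at $|u|=|\omega|/2$.
On the inner part, $(\omega-u)^{-2}\leq\omega^{-2}(1+6|u|/|\omega|)$.
The outer part contributes at most $\lambda^{-2}\int_{|u|>|\omega|/2}\kappa\,du=O(|\omega|^{-3})$.
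Hence $K_\lambda(\omega)\leq\omega^{-2}+O(|\omega|^{-3})$.
The frequencies of a tuned precession are fixed nonzero multiples of $c$, so $\int K_\lambda\,d\mu\leq9/c^2+O(c^{-3})$.
Lemma \ref{lem_kalman} completes the proof.
\end{proof}

\section{Numerical comparison}
Table \ref{tab} compares four motions of the same speed $c$ under a constant bias.
Each entry is evaluated in closed form, with the best constant of integration.

\begin{table}[h]
\centering
\caption{Mean square error for a constant bias with $\E bb^T=\sigma^2I_3$, in units of $\sigma^2/c^2$.}\label{tab}
\begin{tabular}{l|c|c}
Motion & Period & $c^2\Av\|U\|^2$\\
\hline
Steady spin & $2\pi/c$ & $\infty$\\
Eight half turns & $8\pi/c$ & $5\pi^2/6+15/2\approx15.72$\\
Precession with ratio $2$ & $2\pi\sqrt5/c$ & $325/36\approx9.03$\\
Tuned precession & not periodic & $9$
\end{tabular}
\end{table}

The second motion is the Eulerian cycle of \cite{ViolaK2003}, with half turns about the body axes $e_1,e_2,e_1,e_2,e_2,e_1,e_2,e_1$.
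For $c=1$, the entries $U_{11},U_{22}$ have variance $5\pi^2/12+5/4$, and $U_{33}$ has variance $1/2$.
The entries $U_{31},U_{32}$ have variance $3/2$, the entries $U_{13},U_{23}$ have variance $3/4$, and the other two are constant.

The tuned precession lowers the mean square error of this cycle by about $43\%$.
The precession with ratio $2$ is within $0.31\%$ of the optimum, and has the shortest period of any motion that cancels all constant biases.
With the weights $V=0.1I_9$ and $r=1$ used in \cite{ShanbC2024}, and any fixed $\lambda>0$, the first two terms of \eqref{riccati} are approximately $2.57+1.66/c^2$.

\section{Conclusion}
We have found the rotation that best suppresses the integral of a constant bias under a bound on the angular velocity, and shown that it is essentially unique.
We have also found the exact speed needed against a band-limited bias.
For isotropic Gauss--Markov biases and fast rotation, the tuned precession remains optimal to leading order, both for a constant gain observer and for the Riccati observer.

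Two questions remain open.
The first is the exact optimum in Theorem \ref{th_gain} when $c>\gamma/\sqrt2$.
The second is the optimal motion for the position error of an unaided system with a constant bias, which involves the second primitive of $R$.

\end{document}
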